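# The Regularization Path of Online Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online subset selection scheme of Elhamifar and De Paolis Kaluza, which solves a facility location problem on each new batch, reusing earlier representatives for free. We ask how its final summary depends on the regularization parameter λ when every update is solved exactly. Offline, the summary of $n$ items changes at most $n$ times as λ grows, and its length never increases. We show that the online summary changes at most $2^{O(\sqrt n\log n)}$ times for arbitrary dissimilarities and batches. It can change $2^{\Omega(\sqrt{n\log n})}$ times in a metric space and $2^{\Omega(\sqrt n)}$ times in the Euclidean plane. Deciding whether some λ gives a prescribed length is NP-hard in the plane, even when all relevant updates are easy. Finally, for Euclidean data in $\mathbb R^k$ and batches of at most $b\ge 2$ items, raising λ lengthens the summary by a factor of at most $2^{O(k^2)}\log b$. For $b\ge 2^k$, this is tight up to the constants.

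## 1. Introduction

Subset selection summarizes a dataset by a few of its own items. A common criterion is the facility location objective, which adds the cost of encoding the data to a price λ for each representative [2]. Elhamifar and De Paolis Kaluza [1] adapted this criterion to data that arrive in batches, such as video. Their scheme keeps only the current summary and extends it optimally for each new batch.

A user typically specifies a summary length rather than a price. In the experiments of [1], for instance, λ is tuned so that the summary contains about 15% of the frames. Offline, the length is monotone in λ, so bisection applies. Online, changing λ also changes the history on which every later update depends. This raises two questions: *how many different summaries can one stream produce, and how much longer can a summary become when its price goes up?*

**Regularization Paths.** Work on online facility location studies competitive ratios at given opening costs [3, 4], including recent work on batched arrivals [5]. Dependence on a parameter has been studied for other models. The paths of the support vector machine [6] and the Lasso [7] can be exponentially long, and Carstensen [8] gave superpolynomial examples in parametric integer and network programming. In these examples a single optimization problem has a long path. Here, each update has a short one.

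The closest line of work is data-driven algorithm design [9, 10], which counts the intervals of a parameter on which a multi-stage algorithm behaves identically. The usual stage-by-stage count gives $(b+1)^T$ intervals for $T$ batches of size $b$, which can be as large as $2^n$. We know of no earlier result on either question for online subset selection.

**Paper Contributions.** We answer both questions for exact updates, allowing items to repeat.

- For any dissimilarities, the path has $2^{O(\sqrt n\log n)}$ pieces. The exponent is tight up to a factor $O(\sqrt{\log n})$ in metric spaces and $O(\log n)$ in the plane. For a fixed number $T$ of batches, the worst case is $\Theta(n^T)$. On the real line there are $O(n^3)$ pieces.
- Matching a target length is NP-hard in the plane. This holds even when, for all relevant λ, the $p=\infty$ convex relaxation of [1] has no gap in any update.
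- In $\mathbb R^k$, with batches of at most $b$ items and $b\ge2^k$, the largest factor by which raising λ can lengthen the summary is of order $2^{\Theta(k^2)}\log b$. The upper bound does not depend on the number of batches.

**Paper Organization.** Section 2 reviews the online scheme. Section 3 bounds the size of its path. Section 4 analyzes the summary length, and Section 5 gives examples matching the bound on its growth. Section 6 concludes.

## 2. Online Subset Selection Review

A *stream* consists of items $1,\dots,n$, partitioned into batches $\mathcal D_1,\dots,\mathcal D_T$ of sizes $b_t\le b$. The dissimilarity $d_{ij}\ge0$ is the cost of representing $j$ by $i$. We write $d(\mathcal E,j)=\min_{i\in\mathcal E}d_{ij}$, with $d(\varnothing,j)=\infty$. In a metric stream, $d_{ij}$ is a distance, and several items may be copies of one point.

Starting from $\mathcal E_0=\varnothing$, the scheme of [1, Eqs. (6), (9)] sets $\mathcal E_t=\mathcal E_{t-1}\cup\mathcal S_t$, where $\mathcal S_t$ solves

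$$\min_{\mathcal S\subseteq\mathcal D_t}\ \lambda|\mathcal S|+\sum_{j\in\mathcal D_t}d(\mathcal E_{t-1}\cup\mathcal S,j).\tag{1}$$

We break ties by the smallest $|\mathcal S|$, and then by the smallest $\sum_{i\in\mathcal S}2^i$. The final summary is $\mathcal R(\lambda)=\mathcal E_T$. A *piece* of the path is a maximal interval of $\lambda>0$ on which $\mathcal R$ is constant.

By *the relaxation* we mean [1, Eq. (10)] with $p=\infty$. It is the linear program that assigns each $j\in\mathcal D_t$ fractionally, with weights $z_{ij}$, and pays $\lambda y_i$ for each new item $i$, where $y_i=\max_jz_{ij}$.

Define the *gain* of $i\in\mathcal D_t$ with respect to a set $\mathcal E$ as

$$g_t(i\mid\mathcal E)=\sum_{j\in\mathcal D_t}\big(d(\mathcal E,j)-d_{ij}\big)_+ .$$

Gains cannot increase when $\mathcal E$ grows. We use two standard facts.

**Lemma 1.**

1. *Fix the residual vector $(d(\mathcal E_{t-1},j))_{j\in\mathcal D_t}$. Then $\mathcal S_t$ is a right-continuous step function of λ with at most $b_t$ jumps, and $|\mathcal S_t|$ is nonincreasing.*
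2. *Every $i\in\mathcal D_t$ has $g_t(i\mid\mathcal E_t)\le\lambda$. Every $i\in\mathcal S_t$ has $g_t(i\mid\mathcal E_t\setminus\{i\})>\lambda$.*

*Proof.* The value of (1) is the lower envelope of at most $b_t+1$ lines, one per cardinality. The tie rule picks one set for each line and prefers the smaller slope. This proves part 1. For part 2, compare $\mathcal S_t$ with the sets obtained by adding or removing $i$. ∎

Part 1 with $T=1$ describes the offline path. Part 2 shows that an item with $g_t(i\mid\mathcal E_{t-1})\le\lambda$ is never selected.

## 3. Size of the Regularization Path

In this section, we bound the number of pieces from above and then construct metric and planar streams that nearly attain the bound.

### 3.1. Upper Bounds

**Theorem 1.** *For arbitrary dissimilarities, the number of pieces is at most*

$$\min\big\{(b+1)^T,\ 1+n^{b+1},\ (n+1)^{2\sqrt n+1}\big\}.$$

*For points on the real line, it is at most $1+n^3$.*

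Informally, a small batch sees little of the history, and a stream has room for only a few large batches.

*Proof.* Let $P_t$ be the number of pieces of $\mathcal E_t(\lambda)$, so that $P_0=1$. By Lemma 1,

$$P_t\le(b_t+1)P_{t-1}.\tag{2}$$

Each residual $d(\mathcal E_{t-1},j)$ is either infinite or the dissimilarity from an earlier item. Hence there are at most $n^{b_t}$ residual vectors. A jump of $\mathcal E_t$ that is not a jump of $\mathcal E_{t-1}$ is a jump of the step function of one of these vectors. Therefore

$$P_t\le P_{t-1}+b_tn^{b_t}.\tag{3}$$

These inequalities give the first two bounds. For the third, apply (3) when $b_t\le\sqrt n$, and apply (2) to the at most $\sqrt n$ other batches. This gives

$$P_T\le(1+n^{\sqrt n+1})(n+1)^{\sqrt n}\le (n+1)^{2\sqrt n+1}.$$

On the line, items that coincide with old representatives are never selected. Problem (1), with its tie rule, then splits over the gaps between consecutive old representatives. There are at most $n^2$ possible gaps, including unbounded ones, and each contributes at most $b_t$ jumps. Thus $P_t\le P_{t-1}+b_tn^2$. ∎

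### 3.2. Metric Streams

Our lower bounds make the stream compute the digits of λ. We first build threshold gates out of items.

A *gate* $h$ belongs to a batch and has an offset $\theta_h\in\mathbb R$ and its own list of *readers*. A reader $r$ has a cap $c_r\ge0$ and numbers $c_{rg}\ge0$ for some gates $g$ of earlier batches. Its value $\operatorname{val}(r)$ is the minimum of $c_r$ and of those $c_{rg}$ for which $g$ has been selected.

**Lemma 2.** *Every finite system of gates is realized by a metric stream with two items per gate, one per reader and three more. For some $\varepsilon>0$ and all $\lambda=\frac52+\varepsilon x$ with $x\in[0,1)$, gate $h$ is selected if and only if*

$$x<\theta_h+\sum_{r\text{ reader of }h}\operatorname{val}(r).$$

*Proof.* Put three copies of a root $o$ in the first batch. Represent a gate $h$ by two copies of a point, and each of its readers $r$ by one item in the same batch. Set

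$$d_{oh}=\tfrac54+\tfrac{\varepsilon}{2}\theta_h,\qquad d_{hr}=\tfrac32,\qquad d_{or}=\tfrac32+\varepsilon c_r,\qquad d_{gr}=\tfrac32+\varepsilon c_{rg}.$$

All other distances between distinct points are 2. Take ε so small that $\lambda<3$, $d_{oh}<\frac32$, and all these distances lie in $[1,2]$. They then form a metric.

The root has gain at least 3 unless one of its copies is selected, so it is selected. Given the root, a reader gains only from itself, and at most 2, so no reader is selected. A gate gains only from its own copies and readers. Its gain is $\frac52+\varepsilon\theta_h+\varepsilon\sum_r\operatorname{val}(r)$, whichever other gates of its batch are selected. Comparing this with λ proves the claim. ∎

**Theorem 2.** *There are metric streams with at most $n$ items whose paths have*

1. *$\Omega(n^T)$ pieces, for any fixed number $T$ of batches;*
2. *$2^{\Omega(\sqrt{n\log n})}$ pieces, when the number of batches is unrestricted.*

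*Proof.* We use two kinds of readers.

- A *bit reader* has cap $c$ and $c_{rg}=0$ for a single gate $g$. Its value is 0 if $g$ is selected and $c$ otherwise.
- Suppose that $\xi\in\{0,\dots,B-1\}$ and that gates $g_1,\dots,g_{B-1}$ *store* ξ, meaning that $g_w$ is selected exactly when $\xi<w$. A *digit reader* has cap $c(B-1)$ and $c_{rg_w}=c(w-1)$. Its value is $c\xi$.

For part 1, let $\xi_1,\xi_2,\dots$ be the base-$B$ digits of $x$. Batch $t$ has gates $w=1,\dots,B-1$ with offsets $wB^{-t}$. Each has a digit reader of value $\xi_sB^{-s}$ for every $s<t$. By induction, batch $t$ stores $\xi_t$. We obtain $B^T$ summaries from at most $3+BT(T+1)$ items.

For part 2, let $m=2^\ell$ and give every gate its own batch. We extract the binary digits $\beta_1,\dots,\beta_{m\ell}$ of $x$, in $m$ blocks of $\ell$. The gate for $\beta_i$ has offset $2^{-i}$ and readers of total value $\sum_{j<i}\beta_j2^{-j}$. It is therefore selected exactly when $\beta_i=0$. It uses one bit reader for each earlier bit of its block, and one digit reader for each completed block.

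To make these digit readers available, let $\xi\in\{0,\dots,m-1\}$ be the integer spelled by a block that has just been completed. For each $w=1,\dots,m-1$, append two gates. The first has offset $1-w$ and $\ell$ bit readers of total value ξ, so it is selected exactly when $\xi\ge w$. The second has offset 0 and a bit reader of cap 1 attached to the first, so it is selected exactly when $\xi<w$. The second gates store ξ.

The stream has at most $3+m\ell(2+\ell+m)+m^2(\ell+5)=O(m^2\ell)$ items and at least $2^{m\ell}$ summaries. The largest admissible $\ell$ gives $m\ell=\Omega(\sqrt{n\log n})$. ∎

### 3.3. Planar Streams

In the plane, we replace each gate by a long chain of points that switches as a whole between two states. Each chain crosses all earlier chains and reads their states at the crossings.

**Lemma 3.** *Let $\theta_t\in[-1,1]$ for $1\le t\le m$ and $\theta_{ts}\in[0,1]$ for $1\le s<t\le m$ be rational, and let $\varepsilon=1/(40(2m+3))$. For $x\in[0,1)$, define recursively*

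$$\beta_t=\mathbf 1\Big[x\ge\theta_t+\sum_{s<t}\theta_{ts}\beta_s\Big].$$

*One can construct in polynomial time an integer $L$ and a stream of at most $122m^2$ rational points in the Euclidean plane such that, for every $\lambda=20+\varepsilon x$ with $x\in[0,1)$:*

1. *$\mathcal R(\lambda)$ determines $\beta_1,\dots,\beta_m$, and $|\mathcal R(\lambda)|=L-\sum_t\beta_t$;*
2. *every update is solvable in polynomial time and has the same optimal value as its relaxation.*

*Proof.* **Construction.** Chain $t$ has $2m+1$ *sites*, forming a column followed by a row:

$$(32t,\ 6+12i),\quad 0\le i\le 2t-1;\qquad(32t+8+16i,\ 24t),\quad 0\le i\le2(m-t).$$

Number them $1,\dots,2m+1$ in this order, and call them odd or even accordingly. Between consecutive sites place a *link*. It lies at their midpoint, except that the link at the corner lies at $(32t+1,24t+1)$.

For each $s<t$, place a *probe* at $r_{ts}=(32t+4,24s+3)$. It is the midpoint of the sites

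$$p_{ts}=(32t,\ 24s+6)\quad\text{and}\quad u_{ts}=(32t+8,\ 24s).$$

Here $p_{ts}$ is site $2s+1$ of chain $t$, and $u_{ts}$ is site $2t+1$ of chain $s$. Both are odd.

Set $a_v=2m+2$ for even sites and $a_v=2m$ for odd sites, except that the first site of chain $t$ has $a_v=2m-\theta_t$. Give each site an *anchor* at distance

$$\delta_v=1-\varepsilon a_v/20\in[0.99,1].$$

The anchor lies directly left of a column site and directly below a row site. Give the probe $r_{ts}$ an anchor at $r_{ts}+(5+\varepsilon\theta_{ts})(\frac45,\frac35)$. This is within ε of $q_{ts}=(32t+8,24s+6)$.

Batch $2t-1$ contains 20 copies of each anchor of chain $t$. Batch $2t$ contains 20 copies of each of its sites, and one copy of each of its links and probes. The number of items is $\sum_t\big(40(2m+1)+2m+21(t-1)\big)\le122m^2$.

We prove by induction that chain $t$ contributes one copy of each anchor, together with one copy of each even site if $\beta_t=1$, or of each odd site if $\beta_t=0$. This gives part 1.

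**Anchor batches.** All sites and all points $q_{ts}$ are at mutual distance at least 6. So each new anchor is at distance at least 4 from the other new anchors and from the old summary. Its gain is at least $80>\lambda$ unless one of its copies is selected. Hence exactly one copy of each anchor is selected.

**Distances in batch $2t$.** The coordinates give four facts.

(a) The nearest old representative of a site is its anchor. Every other point of the batch is at distance at least 5 from the site.

(b) A link is at the same distance ρ from its two sites, and farther than 9 from all other sites of the chain. Its distance to the old summary lies in $[\rho+0.05,\,9]$, as the following table shows.

| Link | ρ | Distance to the anchor of either site $v$ | Distance to other old representatives |
|---|---|---|---|
| column | 6 | $\sqrt{36+\delta_v^2}$ | at least 8 |
| row | 8 | $\sqrt{64+\delta_v^2}$ | at least 16 |
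| corner | $\sqrt{50}$ | $\sqrt{49+(1+\delta_v)^2}$ | at least 16 |

(c) The probe $r_{ts}$ is at distance 5 from $p_{ts}$ and $u_{ts}$, and farther than 9 from all other sites. All anchors but its own are farther than 5.6 from it. By induction, $u_{ts}$ is an old representative exactly when $\beta_s=0$. So the distance from the probe to the old summary is $5+\varepsilon\theta_{ts}\beta_s$.

(d) A link or probe has at most one other link or probe of its batch within distance 9.

**The update.** By (a)–(d), a link or probe has gain at most $18<\lambda$, so only sites can be selected. Selecting site $v$ costs λ and saves $20\delta_v$ on its copies. If $v=p_{ts}$, it also saves $\varepsilon\theta_{ts}\beta_s$ on the probe. Apart from links, its net cost is thus $\varepsilon w_v$, where

$$w_v=a_v+x-\theta_{ts}\beta_s\ \text{ if }v=p_{ts},\qquad w_v=a_v+x\ \text{ otherwise}.$$

A link $e$ incurs an extra cost $\pi_e\ge0.05$ if neither of its sites is selected. Since $0<\varepsilon w_v<1/40$, every optimal set covers all links. The update is therefore a minimum-weight vertex cover problem on a path with $2m+1$ vertices.

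The even sites form the only cover of size at most $m$. Every odd site is strictly lighter than every even site, so the odd sites form the unique lightest cover of size at least $m+1$. Moreover,

$$\sum_{v\text{ odd}}w_v-\sum_{v\text{ even}}w_v=x-\theta_t-\sum_{s<t}\theta_{ts}\beta_s.$$

With our tie rule, the even sites are chosen exactly when $\beta_t=1$. This completes the induction and computes each update in polynomial time.

**The relaxation.** The variables of the copies of a point can be merged onto one copy without increasing the cost. In an anchor batch, raising $y_i<1$ costs λ per unit and saves at least 80 per unit, so every anchor has $y_i=1$.

In batch $2t$, moving the assignments of a link or probe $i$ to old representatives costs at most $18y_i$ and saves $\lambda y_i$, so $y_i=0$. What remains, up to an additive constant, is

$$\min\ \sum_v\varepsilon w_vy_v+\sum_e\pi_es_e\quad\text{s.t.}\quad y_u+y_v+s_e\ge1\ \ \text{for each link }e=uv,$$

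with all variables in $[0,1]$. The constraint matrix is totally unimodular because a path is bipartite. Hence an integral optimum exists. ∎

**Theorem 3.** *For every $m$, there is a stream of at most $122m^2$ points in the Euclidean plane whose path has at least $2^m$ pieces. These pieces occur in an interval of λ on which the relaxation has no gap in any update.*

*Proof.* Apply Lemma 3 with $\theta_t=2^{-t}$ and $\theta_{ts}=2^{-s}$. Then $\beta_1,\dots,\beta_m$ are the first $m$ binary digits of $x$. ∎

In this example, the summary length is a constant minus the number of ones among those digits.

**Remark 1.** The setting of [1] assumes $d_{jj}<d_{ij}$ for $i\ne j$, which excludes copies. The counts in Theorems 2 and 3 hold under this assumption as well. Pick one $x$ in the interior of each digit interval. At these finitely many values, every minimizer is unique up to the choice of copies. Moving the copies slightly apart therefore keeps the summaries distinct.

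## 4. Analysis of the Summary Length

In this section, we show that matching a length exactly is hard, while in bounded dimension the length is approximately monotone.

### 4.1. Matching a Target Length

**Theorem 4.** *Given a stream of $n$ rational points in the Euclidean plane and an integer $K$, it is NP-hard to decide whether $|\mathcal R(\lambda)|=K$ for some $\lambda>0$. Under the Exponential Time Hypothesis, no algorithm decides this in time $2^{o(\sqrt n)}$ times a polynomial in the input length. Both claims hold even if every such λ must lie in a given interval, on which all updates are solvable in polynomial time and their relaxations have no gap.*

The last sentence shows that the difficulty comes from the dependence between batches.

*Proof.* We reduce from Independent Set. Let a graph have vertices $1,\dots,\nu$ and $m-\nu$ edges, and let $1\le\alpha\le\nu$ be the desired size.

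In Lemma 3, let the first ν chains extract binary digits as in Theorem 3. Then $I=\{s\le\nu:\beta_s=1\}$ ranges over all vertex sets. For each edge $\{s,s'\}$, add a chain $t$ with $\theta_t=-1$, $\theta_{ts}=\theta_{ts'}=1$ and all other coefficients zero. It has $\beta_t=0$ exactly when $s,s'\in I$. Writing $e(I)$ for the number of edges inside $I$, the length is

$$L-(m-\nu)-\big(|I|-e(I)\big).$$

An independent set of size α has $|I|-e(I)=\alpha$. Conversely, if $|I|-e(I)=\alpha$, deleting one endpoint of each edge inside $I$ leaves an independent set of size at least α. So the length $K_0=L-(m-\nu)-\alpha$ occurs for some $\lambda\in[20,20+\varepsilon)$ exactly when the graph has an independent set of size α.

It remains to exclude other values of λ. Let $Z$ be one more than the number of items so far, so that $0\le K_0<Z$. Append, as singleton batches, $Z$ pairs of points at distance 20 and $Z$ pairs at distance $20+\varepsilon$. Place each pair farther than 100 from all other points. The new points contribute

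- $4Z$ representatives if $\lambda<20$;
- $3Z$ representatives if $20\le\lambda<20+\varepsilon$;
- at most $2Z$ representatives if $\lambda\ge20+\varepsilon$.

Hence the target $K=3Z+K_0$ can be met only in the middle interval.

The stream has $O(m^2)$ items. Under the Exponential Time Hypothesis, Independent Set has no algorithm with running time $2^{o(m)}$, where $m$ counts vertices and edges [11]. This gives the second claim. ∎

### 4.2. Approximate Monotonicity

A metric space has *doubling dimension at most $k$* if every ball is covered by $2^k$ balls of half its radius. Euclidean space $\mathbb R^k$ has doubling dimension $O(k)$.

**Theorem 5.** *Consider a stream with batches of size at most $b$ in a metric space of doubling dimension at most $k$, where $k\ge1$ is an integer. For all $\mu\ge\lambda>0$,*

$$|\mathcal R(\mu)|\le2^{3k(k+2)}\big(1+\lceil\log_2b\rceil\big)\,|\mathcal R(\lambda)|.$$

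*The same bound holds with $\mathcal R(\lambda)$ replaced by an optimal offline summary at price λ.*

The proof shows that two representatives of one run can be close to each other only near a representative of the other run. It uses the familiar inverse relation between a radius and the number of items inside it [12, 13].

*Proof.* Let $\mathcal A$ be either summary at price λ. By Lemma 1,

$$g_t(i\mid\mathcal A)\le\lambda\quad\text{for all }t\text{ and }i\in\mathcal D_t.\tag{4}$$

For the offline summary, this holds because the gain on one batch is at most the gain on all the data. In particular, $r_i:=d(\mathcal A,i)\le\lambda$ for every item $i$.

Now let $\mathcal E_t$ and $\mathcal S_t$ refer to the run at price μ. Take $p\in\mathcal S_t$ with $\mathcal E_t\ne\{p\}$, and put

$$\delta=d(\mathcal E_t\setminus\{p\},p),\qquad\mathcal C=\{j\in\mathcal D_t:d_{pj}=d(\mathcal E_t,j)\}.$$

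Removing $p$ affects only the items of $\mathcal C$, each by at most δ. Lemma 1 gives

$$|\mathcal C|\,\delta>\mu,\tag{5}$$

and hence $\delta>\lambda/b$.

Next, we bound $|\mathcal C|$ when $r=r_p>0$. Each item within $r/3$ of $p$ contributes at least $r/3$ to $g_t(p\mid\mathcal A)$. By (4), the batch has at most $3\lambda/r$ such items.

For $s=2^ir/3$ with $i\ge0$, consider the items $j\in\mathcal C$ with $s<d_{pj}\le2s$. They are covered by $8^k$ balls of radius $s/4$. Those in one ball are within $s/2$ of each other and farther than $s$ from $\mathcal E_t$. If there are $c$ of them, each has gain at least $cs/2$ with respect to $\mathcal E_t$, so $c\le2\mu/s$. Summing over $i$,

$$|\mathcal C|\le\frac{3\lambda}r+\frac{12\cdot8^k\mu}r\le\frac{\mu}{\kappa r},\qquad\text{where }\kappa=2^{-3k-4}.$$

With (5), this gives $\delta>\kappa r_p$, which also holds when $r_p=0$. Given distinct $p,q\in\mathcal R(\mu)$, apply these bounds to one that was selected no earlier than the other. We obtain

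$$d_{pq}>\max\big\{\lambda/b,\ \kappa\min(r_p,r_q)\big\}.\tag{6}$$

Assign each $p\in\mathcal R(\mu)$ to a nearest $a\in\mathcal A$, and fix $a$. The representatives assigned to $a$ with $r_p\le\lambda/b$ lie in $2^k$ balls of radius $\lambda/(2b)$. For $\rho=2^i\lambda/b$ with $0\le i<\lceil\log_2b\rceil$, those with $\rho<r_p\le2\rho$ lie in $2^{k(3k+6)}$ balls of radius $\kappa\rho/2$. By (6), each ball contains at most one representative of its class. Summing over the classes and over $a$ proves the theorem. ∎

Thus, if bisection finds a price whose summary exceeds a budget $K$, no smaller price gives a length below $K$ divided by the factor in Theorem 5.

## 5. Examples

In this section, we show that the exponent $k^2$ and the factor $\log b$ in Theorem 5 are needed simultaneously.

**Theorem 6.** *There are absolute constants $c>0$ and $k_0$ with the following property. For every $k\ge1$ and $b\ge2^k$, some stream in Euclidean $\mathbb R^k$ with batches of size at most $b$ satisfies*

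$$|\mathcal R(\lambda)|=2\ \text{ for all }\lambda\in[4,5),\qquad|\mathcal R(5)|\ge c\,2^{ck^2}\log b.$$

*For $k\ge k_0$, the same lower bound holds for $|\mathcal R(\mu)|$ at every $\mu\in[5,2^{ck}]$.*

*Proof.* Each stream begins with two singleton batches: a point $z$ of norm 5, and then the origin. The point $z$ is always selected. The origin is selected exactly when the price is below 5.

**Low dimension.** On a line, take $z=-5$. For $\ell=0,\dots,\lfloor\log_3b\rfloor$, present a batch of $3^\ell$ copies of $4\cdot3^{-\ell}$. At prices in $[4,5)$, every such item has gain 4 and is rejected. At price 5, the gain is 9 in the first of these batches and 8 in each later one, so every batch contributes a representative. For any fixed $k_0$, this settles $k<k_0$ once $c$ is small enough.

**High dimension.** Let $h=\lfloor k/2\rfloor$, $M=\lceil e^{h/32}\rceil$, $\eta=M^{-1/4}$ and $\gamma=\eta^2/5$. We need two sets of unit vectors in $\mathbb R^h$.

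- The set $V$ has $M$ vectors with pairwise inner products at most $1/4$. Choose them greedily from $\{\pm h^{-1/2}\}^h$. By Hoeffding's inequality, each choice excludes at most an $e^{-h/32}$ fraction of this set.
- The set $U$ has at least $\eta^{-(h-1)}$ vectors at mutual distance at least η. Take a maximal η-separated subset of the unit ball of $\mathbb R^{h-1}$, which is this large by a volume comparison, and lift it to a hemisphere.

In $\mathbb R^h\times\mathbb R^h$, put $p_u=(2u,0)$ and $q_{uv}=(u,2v)$ for $u\in U$ and $v\in V$. For $u'\ne u$ and $v'\ne v$,

$$\begin{aligned}&\|p_u\|=2,\qquad\|q_{uv}\|=\|q_{uv}-p_u\|=\sqrt5,\\ &\|q_{uv}-q_{uv'}\|\ge\sqrt6\ge\sqrt5+\gamma,\\ &\|q_{uv}-p_{u'}\|=\sqrt{5+2\|u-u'\|^2}\ge\sqrt5+\gamma.\end{aligned}\tag{7}$$

Go through the levels $\ell=0,\dots,\lfloor\log_3(b/(M+1))\rfloor$ in order. At level $\ell$, present one batch for each $u\in U$. It contains $3^\ell$ copies of $3^{-\ell}p_u$ and of each $3^{-\ell}q_{uv}$ with $v\in V$. After multiplying all coordinates by $3^\ell$, this update is equivalent to one with a single copy of $p_u$ and of each $q_{uv}$. We work in these coordinates.

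At a price in $[4,5)$, the origin is selected. By (7), every later gain is at most $\sqrt5$, so the length remains 2.

At a price μ with $5\le\mu<M\gamma=\sqrt M/5$, the origin is not selected. We claim that every later batch selects exactly $p_u$. By induction, each old representative either has norm at least 5 or is a point $p_{u'}$ of the current level. It is therefore at distance at least $\sqrt5+\gamma$ from every $q_{uv}$.

Consider a solution containing $j$ of the points $q_{uv}$. If it omits $p_u$, its cost is at least

$$j\mu+(M-j)(\sqrt5+\gamma)\ge M(\sqrt5+\gamma)>\mu+M\sqrt5.$$

If it contains $p_u$, its cost is $(j+1)\mu+(M-j)\sqrt5$. This is uniquely minimized at $j=0$, where it equals $\mu+M\sqrt5$. The claim follows.

For large $k$, we have $\sqrt M/5>5$ and $b\ge2^k\ge(M+1)^2$. There are then at least $\frac12\log_3b$ levels, so

$$|\mathcal R(\mu)|\ge\tfrac12M^{(h-1)/4}\log_3b=2^{\Omega(k^2)}\log b$$

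for all $5\le\mu<\sqrt M/5=2^{\Omega(k)}$. ∎

**Remark 2.** Without a bound on the dimension, even batches of constant size allow a linear jump. In the second construction, fix $M=626$, use only level 0, and let $h$ grow. Batches have at most 627 items, and the length jumps from 2 to $\Omega(n)$ as the price reaches 5.

## 6. Conclusions

We studied how exact online subset selection depends on its regularization parameter. In the worst case, the logarithm of the number of pieces is $\sqrt n$ up to a logarithmic factor, already in the plane, and matching a target length is NP-hard. In bounded dimension, the length is monotone up to a factor logarithmic in the batch size, and this factor is necessary.

Our superpolynomial paths have very short pieces, whereas the growth in length in Section 5 persists over wide ranges of prices. We have not closed the gap between $\sqrt{n\log n}$ and $\sqrt n\log n$ in the exponent. Our results also do not cover the randomized greedy and $p=2$ variants of [1].
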